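# Upper and lower bounds for horizon-independent neural networks in linear-convex optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grüne, Kleinberg, Kruse & Sperl (arXiv:2511.05339) bound the number of neurons that a neural network (NN) needs to map initial states to near-optimal control sequences of a convex problem with compositional data. Their bounds grow with the horizon $N$. We study how far this dependence can be removed. We consider unconstrained time-invariant linear systems with $n$ states, convex costs with bounded Hessians that act on a fixed number of outputs, and a fixed bound on the energy of the optimal outputs. First, if the costs are compositional and have Lipschitz Hessians, a cost error $\varepsilon$ is achieved with a number of neurons that is polynomial in $n$ and $1/\varepsilon$ and independent of $N$ and of the system matrices. If the costs are also strongly convex and coordinatewise separable, $O(n/\varepsilon)$ ReLU neurons suffice. Second, for $n\ge 40\ln(1/\varepsilon)$ and long horizons, no activation function improves this worst-case rate by more than logarithmic factors. Without a lower bound on the curvature, order $n/\varepsilon^2$ neurons can be necessary, up to logarithmic factors. Third, if the Lipschitz constant of the Hessians is unrestricted, order $\min\{N,e^{n/16}\}$ neurons can be necessary for a cost error of order $1/n$, even for stable systems with one control and well-conditioned costs.

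## 1 Introduction

Grid-based methods for optimal control need an effort that is exponential in the state dimension. Neural networks (NNs) can avoid this curse of dimensionality (COD) when the problem has suitable structure. Kang and Gong [9] proved this for strictly convex problems whose data are compositions of low-dimensional functions. Grüne, Kleinberg, Kruse and Sperl applied that result to linear dynamics with separated stage costs [6, Corollary 3.7]. They also extended it to merely convex problems, where the error is measured in the cost [6, Theorem 4.5].

These constructions evaluate the problem data at every time step, so their size grows with the horizon $N$. The constant in [6, Corollary 3.7] is independent of the state dimension $n$ but depends on $N$. The bound in [6, Theorem 4.5] contains powers of $N$ and the $N$-th power of a Lipschitz constant. Other approximation results for compositional functions (see, e.g., [5, 13]) affect the cost of one evaluation, but not the number of evaluations. Further complexity bounds use decaying sensitivity [15], the Lipschitz constant of a predictive controller [12], or multilevel discretizations in time [17]. Slowly decaying Kolmogorov widths in parametric control are addressed in [10].

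The usual tool for long horizons is the turnpike property (see, e.g., [3, 14], and [16] for linear-convex problems). There are versions with slow rates [7] and versions for uniformly controllable families [8]. In the estimates known to us, the constants involve spectral, controllability, observability or dissipativity properties of the system. Such constants can degenerate arbitrarily fast as $n$ grows.

In this paper, we bound the network size without such constants and show the limits of any bound of this kind. We consider unconstrained time-invariant linear systems and convex costs of $p$ outputs. We fix bounds on the Hessians of the costs and on the energy of the optimal outputs. Let $\mu\ge0$ be the convexity modulus and let $\varepsilon$ be the admissible cost error.

First, for Hessians with a given Lipschitz constant and $\mu>0$, we show that the optimal output at distance $d$ from the ends of the horizon is $O(\sqrt{n/d})$. For compositional costs, including the case $\mu=0$, this leads to NNs whose size is polynomial in $n$, $p$ and $1/\varepsilon$ and independent of $N$. For strongly convex, coordinatewise separable costs, $O(pn/\varepsilon)$ ReLU neurons suffice.

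Second, for small $\varepsilon$, $\mu\le1/4$ and $n\ge40\ln(1/\varepsilon)$, we construct separable problems in this class that need
$$c\,\min\Big\{N,\ \frac{n}{\varepsilon(\mu+\varepsilon)\ln^4(1/\varepsilon)}\Big\}$$
neurons for every activation function. So the rate $n/\varepsilon$ is optimal up to logarithms, and no bound can be independent of both $n$ and $N$. For the dimension of linear control parametrizations we prove an upper bound that matches up to logarithms, also for $\mu=0$.

Third, we show that the $\mathcal C^2$ bounds allowed in [6] are not enough. Under these bounds alone, every horizon-independent estimate suffers from the COD.

As in [6], the NN returns the whole control sequence, and its size is the number of neurons. Our lower bounds are worst-case bounds for this task. They do not apply to NNs that return only the first control.

Section 2 fixes the setting. Section 3 proves the turnpike estimate, Section 4 constructs the networks, and Section 5 contains the lower bounds. Section 6 concludes.

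We write $\|\cdot\|$ for the Euclidean norm, also for finite sequences of vectors, and for the induced matrix norm. The closed ball of radius $r$ about the origin is $\mathcal B_r(0)$, and $G^+$ is the Moore–Penrose inverse of $G$.

## 2 Neural networks and optimal control over long horizons

### 2.1 Preliminaries on neural networks

**Definition 2.1.** A NN of size $S$ with activation function $\sigma\colon\mathbb R\to\mathbb R$ is a map $x\mapsto\alpha_{S+1}(x,h_1,\dots,h_S)$, where $h_i=\sigma(\alpha_i(x,h_1,\dots,h_{i-1}))$ and all $\alpha_i$ are affine.

Thus connections may skip layers and affine operations are not counted, in agreement with the neuron counts in [6, 9]. Sizes add under composition and parallelization. We need only one fact about compositional functions.

**Theorem 2.2** (Theorem 4.10 in [9], see also Theorem 2.5 in [6]). *Let $f$ be a compositional function on a cube that satisfies [9, Assumption 1] and has features $(r,\Lambda,L_{\max},|\mathcal V_G|)$, and let $\sigma$ be an activation function admitted in [9]. Then for every $n_w\in\mathbb N$ there is a NN of size $n_w|\mathcal V_G|$ with uniform error at most $c_f\Lambda L_{\max}|\mathcal V_G|n_w^{-1/r}$. Here $c_f$ depends only on the input dimensions and smoothness orders of the nodes.*

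Hence an error $\delta\in(0,1]$ is achieved with size at most $\mathfrak C\delta^{-r}$, where $\mathfrak C=|\mathcal V_G|\big(1+(c_f\Lambda L_{\max}|\mathcal V_G|)^r\big)$.

### 2.2 Linear systems with convex output costs

Given a cost functional $J$, we call $U$ *$\varepsilon$-optimal* for $x$ if $J(x,U)\le\inf J(x,\cdot)+\varepsilon$. A NN is $\varepsilon$-optimal if it returns such a control for every initial state under consideration. For the nonlinear dynamics allowed in [6, Theorem 4.5], the horizon cannot be removed even in dimension two.

**Example 2.3.** Let $\vartheta\colon\mathbb R\to\mathbb R$ be smooth, bounded and nondecreasing, with $\vartheta(\xi)=2\xi$ on $[0,2]$. Let $b\colon\mathbb R\to[0,1]$ be smooth, with $b(1)=1$ and $b=0$ outside $(1/2,2)$. Consider
$$\xi^+=\vartheta(\xi),\qquad y^+=y+(u-b(\xi))^2$$
with terminal cost $y$ and initial states in $[0,1]\times\{0\}$. Then $J(x,U)=\|U-U^*(x)\|^2$ and $\|U^*(x)\|^2\le2$. The controls $U^*(2^{-i},0)$, $0\le i<N$, are the unit vectors of $\mathbb R^N$.

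The values of a NN of size $S$ on these initial states lie in a linear space of dimension at most $S+2$. The squared distances of the unit vectors from this space sum to at least $N-S-2$. So every $\frac12$-optimal NN has size at least $N/2-2$.

We therefore turn to linear dynamics.

**Setting 2.4.** Let $n,p,q,N\in\mathbb N$, let $L,R\ge1$, and let $\mu\in[0,L]$. For $x\in\mathbb R^n$ and $U=(u_0,\dots,u_{N-1})\in\mathbb R^{qN}$ let
$$x_0=x,\qquad x_{k+1}=Ax_k+Bu_k,\qquad z_k=Cx_k+Du_k\quad(0\le k<N),\qquad z_N=C_{\mathrm f}x_N,$$
where $z_k\in\mathbb R^p$ and the matrices are arbitrary. Write the output sequence as $(z_0,\dots,z_N)=Fx+GU$. Let $\ell,g\in\mathcal C^2(\mathbb R^p)$ have Hessians with eigenvalues in $[\mu,L]$, and let
$$\mathcal J(z)=g(z_N)+\sum_{k=0}^{N-1}\ell(z_k),\qquad J(x,U)=\mathcal J(Fx+GU).$$
Let $\Omega\subset\mathbb R^n$ be a compact set of initial states. Assume that for every $x\in\Omega$ there is a minimizer $U^*(x)$ of $J(x,\cdot)$ with $\|Fx+GU^*(x)\|\le R$.

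**Assumption 2.5.** The Hessians of $\ell$ and $g$ are Lipschitz continuous with constant $H\ge1$.

**Remark 2.6.** Separated stage costs as in [6] correspond to outputs $z_k=(C_1x_k,u_k)$. If $J$ is $\mu_0$-strongly convex in $U$, an $\varepsilon$-optimal control lies within $\sqrt{2\varepsilon/\mu_0}$ of $U^*(x)$, so our weak approximations then give strong ones. If $\mu>0$ and both costs attain the minimum $0$ at the origin, the energy bound follows from $\inf J(x,\cdot)\le\mu R^2/2$.

**Definition 2.7.** The *$\varepsilon$-rank* of the problem is the least dimension of an affine subspace $\mathcal V\subset\mathbb R^{qN}$ for which there is a matrix $W$ such that, for every $x\in\Omega$, the set $Wx+\mathcal V$ contains an $\varepsilon$-optimal control for $x$.

The $\varepsilon$-rank counts the basis sequences that must be added to an affine control law. Since the last map of a NN is affine, every $\varepsilon$-optimal NN has size at least the $\varepsilon$-rank.

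**Lemma 2.8.** *Assume Setting 2.4 and Assumption 2.5, let $\varepsilon\in(0,1]$, and add $\frac{\varepsilon}{2R^2}\|\cdot\|^2$ to $\ell$ and $g$. The new problem satisfies the same assumptions with the constants $\mu'=\mu+\varepsilon/R^2$, $2L$, $R$ and $H$. Its $\frac\varepsilon2$-optimal controls are $\varepsilon$-optimal for the original problem.*

*Proof of Lemma 2.8.* The new optimal output $z'$ exists by strong convexity. Let $z=Fx+GU^*(x)$. Adding the two inequalities that express the optimality of $z$ and $z'$ gives $\|z'\|\le\|z\|\le R$. The last claim holds because the added term is nonnegative and contributes at most $\varepsilon/2$ at $z$. ∎

## 3 A turnpike estimate that is uniform over linear systems

From now on let $\nu=2n+1$, $\beta=\nabla\ell(0)$ and $Q=\nabla^2\ell(0)$. Assumption 2.5 gives
$$\|\nabla\ell(\zeta)-\beta-Q\zeta\|\le\tfrac H2\|\zeta\|^2,\qquad\zeta\in\mathbb R^p.\tag{3.1}$$

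### 3.1 Extremals of quadratic problems

For an integer interval $I=\{a,\dots,b\}$ let $\mathcal Z_I$ be the space of all sequences $(Cx_k+Du_k)_{k\in I}$ along trajectories of the system. Let $\mathcal Z_I^0$ be the subspace obtained from trajectories with $x_a=x_{b+1}=0$. For a positive definite matrix $\widetilde Q$ let
$$\mathcal E_I(\widetilde Q)=\Big\{w\in\mathcal Z_I:\ \text{there is } s\in\mathbb R\text{ with }\sum_{k\in I}\langle \widetilde Qw_k+s\beta,v_k\rangle=0\text{ for all }v\in\mathcal Z_I^0\Big\}.$$
For $I'\subset I$, extension by zero maps $\mathcal Z^0_{I'}$ into $\mathcal Z^0_I$. Hence restriction maps $\mathcal E_I(\widetilde Q)$ into $\mathcal E_{I'}(\widetilde Q)$.

The next lemma is a discrete, local version of the Nikolskii-type inequality of Borwein and Erdélyi [2] for shift-invariant spaces (see also [4]).

**Lemma 3.1.** *The linear space $\mathcal E_I(\widetilde Q)$ has dimension at most $\nu$. For all $w\in\mathcal E_I(\widetilde Q)$ and $k\in I$ it holds that*
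$$\|w_k\|^2\le\frac{\nu\,\|w\|^2}{\min\{k-a,b-k\}+1}.$$

*Proof of Lemma 3.1.* The conditions $x_a=x_{b+1}=0$ are $2n$ linear equations, so $\dim\mathcal Z_I-\dim\mathcal Z_I^0\le2n$. Map $(w,s)\in\mathcal Z_I\times\mathbb R$ to the functional $v\mapsto\sum_k\langle\widetilde Qw_k+s\beta,v_k\rangle$ on $\mathcal Z_I^0$. This linear map is onto, since it is injective on $\mathcal Z_I^0\times\{0\}$. Its kernel thus has dimension at most $\nu$, and the kernel projects onto $\mathcal E_I(\widetilde Q)$.

Let $d=\min\{k-a,b-k\}+1$, and let $(e^l)$ be an orthonormal basis of $\mathcal E=\mathcal E_{\{0,\dots,d-1\}}(\widetilde Q)$. Since $\sum_{i<d}\sum_l\|e^l_i\|^2\le\nu$, some $i$ satisfies $\sum_l\|e_i^l\|^2\le\nu/d$. The Cauchy–Schwarz inequality gives $\|y_i\|^2\le\frac\nu d\|y\|^2$ for all $y\in\mathcal E$. The indices $k-i,\dots,k-i+d-1$ lie in $I$. By time invariance we may take $y=(w_{k-i},\dots,w_{k-i+d-1})$. ∎

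### 3.2 Averaging over nested windows

We compare the optimal output with quadratic extremals, in the spirit of harmonic replacement in elliptic regularity theory. A single extremal can be large near the ends of its window, where (3.1) is of no use. A suitable average over many nested windows removes this obstacle.

For $0\le k<N$ let $d(k)=\min\{k+1,N-k\}$, and let $I_h=\{0\le k<N:d(k)\ge h\}$ for $h\ge1$. Suppose that $\mu>0$, fix $x\in\Omega$, and let $z=Fx+GU^*(x)$. If $I_h\neq\emptyset$, let $w^h$ minimize
$$\sum_{k\in I_h}\Big(\langle\beta,w_k\rangle+\tfrac12\langle Qw_k,w_k\rangle\Big)\qquad\text{subject to}\quad w\in z|_{I_h}+\mathcal Z^0_{I_h},\quad\|w\|\le2R.$$
Let $v^h=w^h-z|_{I_h}$. Extended by zero to $\{0,\dots,N\}$, this sequence lies in $\operatorname{ran}G$.

The point $z|_{I_h}$ is strictly feasible. Hence there is a Lagrange multiplier $\lambda_h\ge0$, which vanishes if $\|w^h\|<2R$, such that
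$$w^h\in\mathcal E_{I_h}(Q+\lambda_h\mathrm{Id}).\tag{3.2}$$
Testing the optimality of $w^h$ with $z|_{I_h}$ gives
$$\sum_{k\in I_h}\langle\beta+Qw^h_k,v^h_k\rangle\le0.\tag{3.3}$$

**Proposition 3.2.** *Assume Setting 2.4 with $\mu>0$ and Assumption 2.5. Let $1\le h_1<\dots<h_T$ be integers with $I_{h_T}\ne\emptyset$, let $\pi_i=\frac{2i}{T(T+1)}$, and let $\bar z=z+\sum_{i=1}^T\pi_iv^{h_i}$. Then $\|\bar z_k\|\le8R\sqrt{\nu/T}$ for all $k\in I_{h_T}$, and*
$$\big(\mathcal J(\bar z)-\mathcal J(z)\big)+\frac\mu4\sum_{i=1}^T\pi_i\|v^{h_i}\|^2\le\frac{128H^2R^4\nu}{\mu T}.\tag{3.4}$$
*Both terms on the left are nonnegative.*

*Proof of Proposition 3.2.* Since $\bar z\in Fx+\operatorname{ran}G$, we have $\mathcal J(\bar z)\ge\mathcal J(z)$. Outside $I_{h_1}$ the sequences $\bar z$ and $z$ agree. For $k\in I_{h_1}$ let $j=j(k)$ be the number of indices $i$ with $h_i\le d(k)$, and put
$$\theta_k=\sum_{i\le j}\pi_i,\qquad\omega_k=\frac1{\theta_k}\sum_{i\le j}\pi_iw_k^{h_i}.$$
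Then $\bar z_k=(1-\theta_k)z_k+\theta_k\omega_k$.

For $i\le j$ we have $d(k)-h_i+1\ge j-i+1$ and $\pi_i/\theta_k\le2/j$. Lemma 3.1 and (3.2) therefore give
$$\|\omega_k\|\le\frac2j\sum_{i\le j}2R\sqrt{\frac{\nu}{j-i+1}}\le8R\sqrt{\frac\nu j}.$$
For $k\in I_{h_T}$ we have $j=T$ and $\bar z_k=\omega_k$, which proves the first claim. Jensen's inequality and $1/j\le1/i$ further yield
$$\sum_k\theta_k\|\omega_k\|^4\le64R^2\nu\sum_k\sum_{i\le j(k)}\frac{\pi_i}{i}\|w_k^{h_i}\|^2\le256R^4\nu\sum_{i=1}^T\frac{\pi_i}i\le\frac{512R^4\nu}T.\tag{3.5}$$

Next, strong convexity, (3.1) and Young's inequality show that
$$\begin{aligned}\ell(\bar z_k)-\ell(z_k)&\le\theta_k\big(\ell(\omega_k)-\ell(z_k)\big)\le\theta_k\Big(\langle\nabla\ell(\omega_k),\omega_k-z_k\rangle-\frac\mu2\|\omega_k-z_k\|^2\Big)\\&\le\theta_k\Big(\langle\beta+Q\omega_k,\omega_k-z_k\rangle+\frac{H^2}{4\mu}\|\omega_k\|^4-\frac\mu4\|\omega_k-z_k\|^2\Big).\end{aligned}$$
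Expanding around the mean $\omega_k$ gives the identities
$$\theta_k\langle\beta+Q\omega_k,\omega_k-z_k\rangle=\sum_{i\le j}\pi_i\Big(\langle\beta+Qw_k^{h_i},v_k^{h_i}\rangle-\langle Q(w_k^{h_i}-\omega_k),w_k^{h_i}-\omega_k\rangle\Big),$$
$$\sum_{i\le j}\pi_i\|v_k^{h_i}\|^2=\theta_k\|\omega_k-z_k\|^2+\sum_{i\le j}\pi_i\|w_k^{h_i}-\omega_k\|^2.$$
Since $Q\succeq\mu\,\mathrm{Id}$, we obtain
$$\ell(\bar z_k)-\ell(z_k)+\frac\mu4\sum_{i\le j}\pi_i\|v_k^{h_i}\|^2\le\sum_{i\le j}\pi_i\langle\beta+Qw_k^{h_i},v_k^{h_i}\rangle+\frac{H^2}{4\mu}\theta_k\|\omega_k\|^4.$$
Summing over $k$ and applying (3.3) and (3.5) proves (3.4). ∎

### 3.3 Decay of optimal outputs and a bound on the rank

**Theorem 3.3.** *Assume Setting 2.4 with $\mu>0$ and Assumption 2.5, and let $M=8R+23HR^2/\mu$. Then for every $x\in\Omega$ the optimal output satisfies*
$$\|z_k\|\le M\sqrt{\frac{2n+1}{\min\{k+1,N-k\}}},\qquad0\le k<N.$$

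*Proof of Theorem 3.3.* Apply Proposition 3.2 with $T=d(k)$ and $h_i=i$. Then $\|\bar z_k\|\le8R\sqrt{\nu/T}$ and
$$\|\bar z-z\|^2\le\sum_i\pi_i\|v^i\|^2\le\frac{512H^2R^4\nu}{\mu^2T}.$$
The claim follows from $\sqrt{512}<23$. ∎

The dependence on $n$ and $k$ is optimal (see Remark 5.3). The next result also covers costs that are merely convex.

**Theorem 3.4.** *Assume Setting 2.4 and Assumption 2.5, and let $\varepsilon\in(0,1]$. Then the $\varepsilon$-rank is at most*
$$\frac{c\,pn}{\varepsilon(\mu+\varepsilon)},$$
*where $c$ depends only on $L$, $H$ and $R$.*

*Proof of Theorem 3.4.* Throughout the proof we work with the regularized problem of Lemma 2.8. Let $T=\lfloor512H^2R^4\nu/(\mu'\varepsilon)\rfloor+1$. Then the right-hand side of (3.4) is less than $\varepsilon/4\le\mu'R^2/4$.

Let $\mathcal S$ be the space of all $y\in\mathbb R^{p(N+1)}$ with $y|_{I_{2T}}\in\mathcal E_{I_{2T}}(Q)$, where the condition is void if $I_{2T}=\emptyset$. This space does not depend on $x$, and $\dim\mathcal S\le\nu+4pT$. If $I_{2T}=\emptyset$, it contains every optimal output.

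Otherwise fix $x\in\Omega$. If $\|w^h\|=2R$, then $\|v^h\|\ge R$. By (3.4), this cannot happen for $T$ different indices. Hence there are $h_1<\dots<h_T\le2T$ with $\lambda_{h_i}=0$. For these indices, (3.2) gives $\bar z\in\mathcal S$, and (3.4) gives $\mathcal J(\bar z)-\mathcal J(z)\le\varepsilon/4$.

The control $G^+(\bar z-Fx)$ has the output $\bar z$. So we may take $W=-G^+F$ and $\mathcal V=G^+\mathcal S$. The stated bound follows from $\mu'\ge(\mu+\varepsilon)/R^2$ and $\varepsilon(\mu+\varepsilon)\le2L$. ∎

## 4 Neural network approximations of horizon-independent size

As in [6, 9], we unroll gradient descent. We run it in the space of outputs and linearize the gradient in the middle of the horizon, where it then costs no neurons.

Let $\mu>0$, $x\in\Omega$ and $z=Fx+GU^*(x)$. The orthogonal projection onto $Fx+\operatorname{ran}G$ is $P_xy=Fx+GG^+(y-Fx)$, which is linear in $(x,y)$. Optimality means that $\nabla\mathcal J(z)\perp\operatorname{ran}G$. Hence every $y\in Fx+\operatorname{ran}G$ satisfies
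$$J\big(x,G^+(y-Fx)\big)-J(x,U^*(x))\le\tfrac L2\|y-z\|^2,\tag{4.1}$$
and $z=P_x(z-\nabla\mathcal J(z)/L)$. If $\chi$ is a map such that $\mathrm{Id}-\chi/L$ has Lipschitz constant $1-\mu/L$, it follows for all $y$ that
$$\|P_x(y-\chi(y)/L)-z\|\le(1-\mu/L)\|y-z\|+\|\chi(z)-\nabla\mathcal J(z)\|/L.\tag{4.2}$$

### 4.1 Convex compositional costs

By Theorem 2.2, compositional costs satisfy the approximation hypothesis of the next theorem.

**Theorem 4.1.** *Assume Setting 2.4 and Assumption 2.5, and let $\mathfrak C,r>0$. Suppose that for every $\delta\in(0,1]$ there are NNs with activation function $\sigma$ and size at most $\mathfrak C\delta^{-r}$ that approximate $\ell$ and $g$ within $\delta$ on $\mathcal B_{2R+1}(0)$. Then for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-optimal NN with activation function $\sigma$ and size at most*
$$c\,\mathfrak C\,(pn)^{1+3r/4}\,\varepsilon^{-1-3r/2}\,(\mu+\varepsilon)^{-5-9r/2}\ln(2/\varepsilon),$$
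*where $c$ depends only on $L$, $H$, $R$ and $r$.*

*Proof of Theorem 4.1.* By Lemma 2.8 it suffices to treat $\mu>0$ and to prove the bound with $\mu$ in place of $\mu+\varepsilon$. Put
$$\tau=\sqrt{\frac{\varepsilon}{2L}},\qquad T=\Big\lceil\nu\Big(\frac{HMR}{\mu\tau}\Big)^2\Big\rceil,\qquad\delta=\min\Big\{1,\Big(\frac{\mu\tau}{4H\sqrt{3pT}}\Big)^{3/2}\Big\}.$$
Let $\chi(y)_k=\beta+Qy_k$ for $k\in I_{T+1}$. For the remaining indices, of which there are at most $3T$, let $\chi(y)_k=\nabla\mathcal J(y)_k$. The Jacobian of $\chi$ is symmetric with eigenvalues in $[\mu,L]$, so (4.2) applies. By (3.1) and Theorem 3.3,
$$\|\chi(z)-\nabla\mathcal J(z)\|\le\tfrac H2MR\sqrt{\nu/T}\le\mu\tau/2.$$

For $k\notin I_{T+1}$, replace each partial derivative in $\chi$ by the central difference of the given NN with step $\delta^{1/3}$. On $\mathcal B_{2R}(0)$ this changes a component by at most $(H/6+1)\delta^{2/3}\le2H\delta^{2/3}$. We obtain a NN $\widehat\chi$ of size at most $6pT\mathfrak C\delta^{-r}$ with $\|\widehat\chi(y)-\chi(y)\|\le\mu\tau/2$ for $\|y\|\le2R$.

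Let $y^0=0$ and $y^{i+1}=P_x(y^i-\widehat\chi(y^i)/L)$. Induction with (4.2) gives
$$\|y^i-z\|\le(1-\mu/L)^iR+\big(1-(1-\mu/L)^i\big)\tau\le R,$$
and in particular $\|y^i\|\le2R$. After $i=\lceil\frac L\mu\ln\frac R\tau\rceil\ge1$ steps the error is at most $2\tau$. By (4.1), the NN $x\mapsto G^+(y^i-Fx)$ is then $\varepsilon$-optimal.

Its size is at most $6ipT\mathfrak C\delta^{-r}$. The claim follows from $M\le c/\mu$, $T\le cn\mu^{-4}\varepsilon^{-1}$ and $\delta^{-1}\le c(pn)^{3/4}\mu^{-9/2}\varepsilon^{-3/2}$. ∎

### 4.2 Strongly convex separable costs

To reach the optimal rate, we adapt the resolution to the decay in Theorem 3.3. We also increase the accuracy during the iteration, as in nested multigrid methods.

**Theorem 4.2.** *Assume Setting 2.4 with $\mu>0$ and Assumption 2.5. Suppose that $\ell$ and $g$ are sums of univariate functions of the $p$ coordinates. Then for every $\varepsilon\in(0,1]$ there is an $\varepsilon$-optimal ReLU NN of size at most $c\,pn/\varepsilon$, where $c$ depends only on $\mu$, $L$, $H$ and $R$.*

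*Proof of Theorem 4.2.* Let $\phi$ be one of the summands and let $\eta,\delta>0$. We construct a continuous piecewise affine function $\psi$ with slopes in $[\mu,L]$ such that
$$|\psi(t)-\phi'(t)|\le\delta|t|\qquad\text{for }|t|\le\eta.\tag{4.3}$$
If $H\eta\le\delta$, take $\psi(t)=\phi'(0)+\phi''(0)t$, which needs no neuron. Otherwise interpolate $\phi'$ at the points $\pm l^2\delta/H$, $0\le l\le\lceil\sqrt{H\eta/\delta}\rceil$, and extend the outermost pieces. Between consecutive points $0\le a<b$ the error is at most
$$\tfrac H2(t-a)(b-t)\le\tfrac H2\big(\sqrt b-\sqrt a\big)^2t=\tfrac\delta2t.$$
Negative $t$ are treated in the same way. There are at most $3\sqrt{H\eta/\delta}$ breakpoints, and each needs one ReLU neuron.

Use this construction for every coordinate at time $k$, with $\eta_k=M\sqrt{\nu/d(k)}$ for $k<N$ and $\eta_N=\eta_0\ge R$. This defines a NN $\chi_\delta$ to which (4.2) applies. Theorem 3.3 and (4.3) give $\|\chi_\delta(z)-\nabla\mathcal J(z)\|\le\delta R$.

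Put $\Theta=\nu H^2M^2/\delta^2$. Each value of $\eta_k$ occurs at most three times, so
$$\operatorname{size}(\chi_\delta)\le9p\sum_{1\le d<\Theta}(\Theta/d)^{1/4}\le12p\,\Theta.$$

Start from $y=0$. In stage $s=1,2,\dots$ perform $\lceil2L/\mu\rceil$ steps $y\mapsto P_x(y-\chi_\delta(y)/L)$ with $\delta=\mu2^{-s-1}$. By (4.2), the distance $\Delta_s$ from $z$ after stage $s$ satisfies $\Delta_s\le\Delta_{s-1}/4+R2^{-s-1}$. Since $\Delta_0\le R$, we get $\Delta_s\le R2^{-s}$.

Stop at the first $\bar s\ge1$ with $LR^24^{-\bar s}\le2\varepsilon$, and return $G^+(y-Fx)$. This NN is $\varepsilon$-optimal by (4.1). Its size is at most $c\,pn\sum_{s\le\bar s}4^s$, and $4^{\bar s}\le4LR^2/\varepsilon$. ∎

**Remark 4.3.** Rescaled softplus functions converge uniformly to the ReLU, so Theorem 4.2 also holds for this smooth activation function. If only the first control is returned, the number of weights in Theorems 4.1 and 4.2 is also bounded independently of $N$.

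## 5 Lower bounds for arbitrary activation functions

We bound the $\varepsilon$-rank from below through the covariance of the optimal control at a random initial state. Covariance bounds for linear output layers are used in [11], and the use of many orthogonal sinusoids against linear spaces goes back at least to [1]. Our task is to generate such a family by a small time-invariant linear system with a convex cost.

### 5.1 A family of stable systems with one control

Let $K,m,j\in\mathbb N$ with $j\ge8\ln(8K)$, let $n\ge2jm+1$ and $N\ge mK$, and let
$$\lambda=2^{-1/(2K)},\qquad\eta=(400jK)^{-1/2},\qquad a\in(0,\eta/6],\qquad\gamma\in(0,1/2].$$

Choose angles $\alpha_1,\dots,\alpha_j$ such that
$$\Big|\sum_{l=1}^j\cos(h\alpha_l)\Big|\le\frac j2\qquad\text{for all integers }1\le h<K.\tag{5.1}$$
They exist: by Hoeffding's inequality, independent uniform angles violate (5.1) with probability at most $2Ke^{-j/8}<1$. Let $O\in\mathbb R^{2j\times2j}$ be the block diagonal matrix of the rotations by these angles, and let $b=(1,0,\dots,1,0)^\top$. Then $b^\top O^hb=\sum_l\cos(h\alpha_l)$.

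The state consists of blocks $\xi^0,\dots,\xi^{m-1}\in\mathbb R^{2j}$ and a scalar $y$, with dynamics
$$(\xi^i)^+=\xi^{i+1}\quad(i<m-1),\qquad(\xi^{m-1})^+=\lambda O\xi^0,\qquad y^+=u-b^\top\xi^0.$$
Any further coordinates are mapped to zero. All eigenvalues of the system matrix have modulus less than one. At time $k=tm+i$ with $0\le i<m$, the quantity $b^\top\xi^0$ equals
$$s_k(x)=\lambda^t\,b^\top O^t\xi^i,$$
where $\xi^i$ on the right is the $i$-th block of the initial state $x$. We use the ellipsoid
$$\Omega=\Big\{x\in\mathbb R^n:\|x\|^2+\sum_{k\ge0}s_k(x)^2\le1\Big\}.$$

The function $f(s)=s/2+a(1-\cos(s/\eta))$ has its derivative in $[1/3,2/3]$. Define $\phi$ by $\phi(0)=0$ and $\phi'(u)=f^{-1}(u)-u$. Then $\phi''\in[1/2,2]$ and $|\phi'''|\le27a/\eta^2$. Take the outputs $z_k=(y_k,u_k)$ and $z_N=(y_N,0)$, and the costs
$$\ell(y,u)=g(y,u)=\gamma\big(\tfrac12y^2+\phi(u)\big).$$
Then
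$$J(x,U)=\tfrac\gamma2y_0^2+\gamma\sum_{k<N}\Big(\tfrac12(u_k-s_k(x))^2+\phi(u_k)\Big).$$
Consequently
$$u_k^*(x)=f(s_k(x)),\qquad J(x,U)-J(x,U^*(x))\ge\tfrac{3\gamma}4\|U-U^*(x)\|^2.\tag{5.2}$$

Both $|f(s)|$ and $|f(s)-s|$ are at most $\frac23|s|$. So the optimal output has norm at most one on $\Omega$. Setting 2.4 therefore holds with $q=1$, $p=2$, $L=R=1$ and every $\mu\le\gamma/2$. The Hessians have Lipschitz constant $27\gamma a/\eta^2$.

**Proposition 5.1.** *If $0<\varepsilon\le\gamma a^2K/25$, the $\varepsilon$-rank of this problem exceeds $mK/2$.*

*Proof of Proposition 5.1.* Suppose that $\mathcal V$ and $W$ are as in Definition 2.7, with $\dim\mathcal V\le mK/2$. By (5.2), the vector $U^*(x)-Wx$ lies within $\sqrt{4\varepsilon/(3\gamma)}$ of $\mathcal V$ for every $x\in\Omega$.

Average these vectors for $x$ and $-x$, which removes all linear terms. Then keep the first $mK$ coordinates and divide by $a$. This yields an affine space $\mathcal V'\subset\mathbb R^{mK}$ of dimension at most $mK/2$ such that $Y(x)=\big(1-\cos(s_k(x)/\eta)\big)_{k<mK}$ satisfies
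$$\operatorname{dist}(Y(x),\mathcal V')\le\sqrt{4K/75}\le\sqrt K/4,\qquad x\in\Omega.\tag{5.3}$$

Let $X$ be a standard Gaussian vector in $\mathbb R^{2j}$, and let $\iota$ be independent of $X$ and uniform on $\{0,\dots,m-1\}$. Let $x$ be the random state with $\xi^\iota=\eta X$ and all other coordinates zero. Since $1-\lambda^2\ge1/(2K)$,
$$\mathbb E\Big[\|x\|^2+\sum_ks_k(x)^2\Big]=\eta^2\Big(2j+\frac j{1-\lambda^2}\Big)\le4jK\eta^2=\frac1{100}.$$
Hence $\mathbb P(x\notin\Omega)\le1/100$. At most $K$ entries of $Y(x)$ are nonzero, so $\|Y(x)\|\le2\sqrt K$. Moreover, (5.3) applies to $Y(0)=0$. Thus $\operatorname{dist}(Y(x),\mathcal V')\le\sqrt K/4+2\sqrt K\,\mathbf 1_{\{x\notin\Omega\}}$, and Minkowski's inequality gives
$$\mathbb E\big[\operatorname{dist}(Y(x),\mathcal V')^2\big]\le(0.45)^2K<0.21K.\tag{5.4}$$

We now bound the same expectation from below. Given $\iota$, the entries of $Y(x)$ with indices $tm+\iota$, $0\le t<K$, are $1-\cos\Gamma_t$, where $\Gamma_t=\lambda^tb^\top O^tX$. We have $\operatorname{Var}\Gamma_t=j\lambda^{2t}\ge j/2$. For $t\ne t'$, (5.1) gives
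$$\operatorname{Var}(\Gamma_t\pm\Gamma_{t'})\ge j\big(\lambda^{2t}+\lambda^{2t'}-\lambda^{t+t'}\big)\ge j\lambda^{t+t'}\ge j/2.$$

A centered Gaussian variable $\Gamma$ satisfies $\mathbb E\cos\Gamma=e^{-\operatorname{Var}\Gamma/2}$. So $\mathbb E\cos\Gamma_t$ and $\mathbb E\cos(\Gamma_t\pm\Gamma_{t'})$ lie in $[0,\kappa]$, where $\kappa=e^{-j/4}\le(8K)^{-2}$. By the product formula for cosines, the covariance matrix of $(\cos\Gamma_t)_{t<K}$ has diagonal entries at least $\frac12-\kappa$ and off-diagonal entries of modulus at most $\kappa$. By Gershgorin's theorem its eigenvalues are at least $\frac12-K\kappa>0.48$.

The law of total covariance now gives $\operatorname{Cov}Y(x)\succeq\frac{0.48}m\mathrm{Id}$. Let $\Pi$ be the orthogonal projection onto the space of directions normal to $\mathcal V'$. Its rank is at least $mK/2$, so
$$\mathbb E\big[\operatorname{dist}(Y(x),\mathcal V')^2\big]\ge\operatorname{tr}\big(\Pi\operatorname{Cov}Y(x)\big)\ge0.24K.$$
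This contradicts (5.4). ∎

### 5.2 Limits of horizon-independent approximation

**Theorem 5.2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for every $N\in\mathbb N$. In both parts the problem satisfies Setting 2.4 with $q=1$, $p=2$ and $L=R=1$, and it has a Schur stable matrix $A$ and smooth, coordinatewise separable costs.*

*(i) Let $\mu\in[0,1/4]$, $\varepsilon\in(0,\varepsilon_0]$ and $n\ge40\ln(1/\varepsilon)$. There is a problem that also satisfies Assumption 2.5 with $H=1$ and has $\varepsilon$-rank at least*
$$c\,\min\Big\{N,\ \frac n{\varepsilon(\mu+\varepsilon)\ln^4(1/\varepsilon)}\Big\}.$$

*(ii) Let $\mu=1/4$, $n\ge35$ and $0<\varepsilon\le10^{-6}/n$. There is a problem whose $\varepsilon$-rank is at least $c\min\{N,e^{n/16}\}$.*

*The same bounds hold for the size of every $\varepsilon$-optimal NN, whatever its activation function, depth and weights.*

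*Proof of Theorem 5.2.* For (i) put
$$j=\lceil8\ln(8\varepsilon^{-2})\rceil,\qquad\gamma=\max\{2\mu,\,4\cdot10^5j\varepsilon\},\qquad K_0=\Big\lfloor\frac1{3\cdot10^9\gamma j^2\varepsilon}\Big\rfloor,\qquad m_0=\Big\lfloor\frac{n-1}{2j}\Big\rfloor.$$
For small $\varepsilon_0$ we have $\gamma\le1/2$, $1\le K_0\le\varepsilon^{-2}$ and $m_0\ge1$. Use the problem of Section 5.1 with
$$K=\min\{K_0,N\},\qquad m=\min\{m_0,\lfloor N/K\rfloor\},\qquad a=\min\Big\{\frac\eta6,\frac{\eta^2}{27\gamma}\Big\}.$$
It satisfies Assumption 2.5 with $H=1$, and
$$\frac{\gamma a^2K}{25}=\min\Big\{\frac\gamma{3.6\cdot10^5\,j},\ \frac1{2.916\cdot10^9\,\gamma j^2K}\Big\}\ge\varepsilon.$$
By Proposition 5.1 the $\varepsilon$-rank exceeds $mK/2\ge\min\{N/4,m_0K_0/2\}$. Finally, $m_0K_0$ is at least an absolute constant times $n/(j^3\varepsilon(\mu+j\varepsilon))$, which proves (i).

For (ii) take $\gamma=1/2$, $m=1$, $j=\lfloor(n-1)/2\rfloor\ge17$, $K=\min\{N,\lfloor e^{j/8}/8\rfloor\}\ge1$ and $a=\eta/6$. Then $\gamma a^2K/25=1/(7.2\cdot10^5j)\ge\varepsilon$. Proposition 5.1 gives the lower bound $K/2\ge c\min\{N,e^{n/16}\}$. ∎

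These problems satisfy the hypotheses of [6, Corollary 3.7], with state stage cost and terminal cost $\gamma y^2/2$ and control stage cost $\gamma\phi$. Each cost is a single univariate node. The optimal controls lie in $\mathcal B_1(0)$. For controls in $\mathcal B_2(0)$, the states and accumulated costs are bounded by absolute constants, and so are the compositional features of smoothness order two.

By (i), with $\mu=1/4$, fixed $\varepsilon$ and large $n$, every size bound for this class that is independent of $n$ grows at least linearly in $N$. By (ii), no bound in terms of these features is both independent of $N$ and polynomial in $n$ and $1/\varepsilon$.

**Remark 5.3.** The rate in Theorem 3.3 is attained for quadratic costs. In Section 5.1 take scalar blocks, $O=b=1$ and $a=0$, so that $n=m+1$. Consider the single initial state with $\xi^{m-1}=\sqrt{1-\lambda^2}$ and all other coordinates zero. Then $\sum_ks_k^2=1$. For $k=(K+1)m-1$ and $N>2k$ we obtain
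$$u_k^*=\tfrac12\lambda^K\sqrt{1-\lambda^2}\ge\frac1{4\sqrt K}\ge\frac14\sqrt{\frac{n-1}{d(k)}}.$$

## 6 Conclusion

For unconstrained time-invariant linear systems with optimal outputs of bounded energy, the horizon can be removed from size bounds of the kind proved in [6], provided the costs have bounded, Lipschitz Hessians. For strongly convex separable costs with a fixed number $p\ge2$ of outputs, the worst-case number of ReLU neurons is $n/\varepsilon$. For $\mu\le1/4$, the worst-case $\varepsilon$-rank is $n/(\varepsilon(\mu+\varepsilon))$, so giving up strong convexity costs one power of $1/\varepsilon$. Both statements hold up to logarithmic factors, for small $\varepsilon$ and $n\ge40\ln(1/\varepsilon)$. With only $\mathcal C^2$ bounds, horizon-independent approximation suffers from the COD, and for nonlinear dynamics it can be impossible.

We have not determined the exact number of neurons for merely convex costs, where a polynomial gap remains between Theorems 4.1 and 5.2. The effect of bounds on more than three derivatives is also open, as is the optimal size of NNs that return only the first control.
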